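\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[hidelinks]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\eps}{\varepsilon}

\title{Runtime Assurance without a Safe Backup: Randomization Controls\\ Violation Severity Where No Deterministic Controller Can}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask when long-run budgets on the frequency and the severity of constraint violations can be met if the dynamics keep changing and no safe backup is known. We consider a fully actuated plant with $n$ states, bounded disturbances, and a system matrix that drifts away from its nominal value by at most $\eps$ per step in Frobenius norm. For deterministic controllers the two budgets behave very differently. The optimal violation frequency is $\min\{1,n\eps^2\}+o(1)$, yet every such controller can be forced into recurring violations of severity $\exp(\Omega(n^2\eps^2))$. Our main result is that randomization removes this exponential. We give a randomized controller, using $O(n^3)$ operations per step, whose mean-square state is polynomial in $n$ for every drift sequence with $\eps\le c/(\sqrt n\log^2 n)$. It meets both budgets almost surely on an admissible set of polynomial radius, even if the drift reacts to the trajectory after a logarithmic delay. This drift rate is optimal up to the logarithmic factor: at $\eps=128/\sqrt n$, every controller can be made to diverge.
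\end{abstract}

\section{Introduction}

A controller that operates in a changing environment must keep relearning its plant, and it may violate its constraints while doing so. Runtime assurance therefore asks for violations to be both rare and mild. Wu, Pan, Ong and Xue \cite{wu} express this as two long-run budgets, one on the violation frequency $V$ and one on the average violation cost $J$. Their Cost-Aware Adaptive Conformal Inference (ACI) meets both. It is motivated by the concern that a controller which only counts violations may lose the race against a growing state.

The guarantee of \cite{wu} settles this race by assumption. It requires that prediction errors have a known bound, and that in every reachable state some available action is safe against that bound. Such an action is a permanently valid backup. If the drift can make the plant unstable, a backup must itself be learned, and the prediction error grows with the state. It is then unclear how much drift is compatible with the two budgets, and whether severity is harder to control than frequency.

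In this paper we answer both questions for fully actuated plants with a drifting linear part. The answer depends on whether the controller randomizes, as Table~\ref{tab} shows. Against a deterministic controller, drift can accumulate in directions that the state has not recently visited, and then be released in a short burst of exponential growth. A randomized controller can find out in time which directions the drift pushes the state toward, and concentrate its learning on them.

\begin{table}[h]
\centering
\caption{Critical drift rate, up to factors $n^{o(1)}$, for meeting fixed budgets on an admissible set of radius polynomial in $n$ (Corollary~\ref{cor}).}
\label{tab}
\begin{tabular}{lcc}
\toprule
Controllers & Frequency alone & Frequency and severity\\
\midrule
Deterministic & $n^{-1/2}$ & $n^{-1}$\\
Randomized & $n^{-1/2}$ & $n^{-1/2}$\\
\bottomrule
\end{tabular}
\end{table}

Our contributions are the following.

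$\bullet$ \textbf{Both Budgets at a Nearly Optimal Drift Rate:} We introduce \emph{Sketch-and-Refresh Control}. It keeps the mean-square state polynomial in $n$ at drift rates within a factor $O(\log^2 n)$ of a rate that defeats every controller (Theorem~\ref{thm:main} and Proposition~\ref{prop:limit}).

$\bullet$ \textbf{Necessity of Randomization:} Every deterministic controller can be forced to have mean-square state at least $n^{-1}\exp(n^2\eps^2/\ee-1)$. In the range of Theorem~\ref{thm:main}, the exponent is tight up to logarithmic factors (Theorem~\ref{thm:sev}). The bound covers every deterministic combination of a model learner, a conformal update and a backup.

$\bullet$ \textbf{An Exact Frequency Law:} The best violation frequency that a deterministic controller can guarantee is $\min\{1,n\eps^2\}+o(1)$ (Theorem~\ref{thm:freq}). Thus, over a polynomial range of drift rates, such controllers can make violations rare but cannot make them mild.

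\textbf{Related Work:} ACI \cite{gibbs} and its extensions to general losses \cite{feldman,lekeufack} bound long-run averages on arbitrary sequences. They have been applied to planning \cite{dixit} and to safety filters \cite{huriot}. To turn these bounds into bounds on violations, one needs a sufficiently conservative action to be available and safe. We study what is achievable without that hypothesis.

Adaptive control is classically known to tolerate sufficiently slow drift \cite{kreisselmeier,middleton}, and Kalman filters have long been used to track parameters \cite{meyn,guo}. Exact limits of feedback are known for some scalar time-invariant problems \cite{xie,ho}, and regret bounds for unknown time-varying systems appear in \cite{minasyan}. Two works are closest to ours. Yu, Gupta and Wierman \cite{yu} stabilize time-varying linear systems under adversarial disturbances. Their plants may be underactuated, but their state bound is exponential in the number of unknown parameters. Chen and Hazan \cite{chen} show that a cold start on an unknown time-invariant plant costs $2^{\Omega(n)}$, even with full actuation and even for randomized controllers. We show that under drift, deterministic controllers pay an exponential cost repeatedly, even after an exact warm start. Randomized controllers need not, although the drift can replace the entire plant every $O(n\log^2n)$ steps.

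Several tools are borrowed. Probes that dominate the current state, and lower bounds that use unvisited directions, appear in \cite{chen}. The energy identity of the Kalman filter is classical \cite{hassibi}. Finding the range of a matrix from random products is standard \cite{halko}. Our scheduling argument is a spectral version of the cup game of Dietz and Sleator \cite{dietz}. Our concentration argument applies the matrix Laplace method \cite{tropp} to the standard lift of a matrix to exterior powers.

\textbf{Notations:} $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ the operator norm, and $\|\cdot\|_F$ the Frobenius norm. For symmetric matrices, $\preceq$ is the positive semidefinite (PSD) order and $X_+$ is the positive part of $X$. We write $\mathbb I(\cdot)$ for an indicator and $\ee$ for Euler's number. Throughout, $n\ge2$.

\section{Preliminaries}

We first state the control problem and then recall the estimator that our controllers use.

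\subsection{Problem Formulation}

\textbf{System Dynamics.} The state $x_k\in\mathbb R^n$ and input $u_k\in\mathbb R^n$ obey
\begin{equation}\label{eq:plant}
x_{k+1}=f_0(x_k)+A_kx_k+u_k+w_k .
\end{equation}
The nominal model $f_0$ is known and may be nonlinear. The matrices $A_k$ and disturbances $w_k$ are unknown. Write $\Delta_k=A_{k+1}-A_k$.

\begin{assumption}[Drifting Dynamics]\label{as}
We have $A_0=0$ and $|x_0|\le1$. For all $k$, $|w_k|\le1$ and $\|\Delta_k\|_F\le\eps$.
\end{assumption}

Assumption~\ref{as} is in force throughout. The nominal model is correct at deployment, which excludes the cold-start cost of \cite{chen}. Afterwards $A_k$ may become arbitrarily large and unstable. A controller that knew $A_k$ could keep $|x_k|\le 1$, so all violations are due to learning.

\textbf{Online Control Protocol.} A deterministic controller chooses $u_k$ as a measurable function of $x_0,\dots,x_k$. A randomized controller may also use private coins. An environment is \emph{fixed} if $x_0$ and the sequences $(A_k)$ and $(w_k)$ are chosen before the run. More generally, it is \emph{$\ell$-delayed} if $x_0$ is fixed, $w_k$ is a function of $(x_i,u_i)_{i\le k}$, and $\Delta_k$ is a function of $(x_i)_{i\le k-\ell}$. Our lower bounds use only fixed environments.

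\textbf{Constraint and Cost Formulation.} For a radius $R>1$, let $h(x)=1-|x|^2/R^2$. The admissible set is $\{h\ge0\}$ and the violation cost is $c(x)=\max\{0,-h(x)\}$. Up to scaling, these are the constraint and cost in the two fully actuated benchmarks of \cite{wu}. Since we do not assume that the state is bounded, our cost is not bounded either.

\textbf{Control Objectives.} Given $\alpha\in(0,1)$ and $D_{\rm tol}>0$, the two budgets of \cite{wu} are
\[
V=\limsup_{T\to\infty}\frac1T\sum_{k=1}^T\mathbb I(|x_k|>R)\le\alpha,
\qquad
J=\limsup_{T\to\infty}\frac1T\sum_{k=1}^Tc(x_k)\le D_{\rm tol}.
\]
A randomized controller must meet them almost surely.

\subsection{Kalman Parameter Tracking}

Fix $\lambda\in(0,1]$ and $\tau>0$, and set $\hat A_0=0$ and $P_0=I$. At time $k$ the controller selects a \emph{probe} $p_{k+1}\in\mathbb R^n$ and applies
\begin{equation}\label{eq:control}
u_k=p_{k+1}-f_0(x_k)-\hat A_kx_k .
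\end{equation}
Then $x_{k+1}=p_{k+1}+d_k$, where $d_k=E_kx_k+w_k$ is the prediction error and $E_k=A_k-\hat A_k$. The estimator is
\begin{equation}\label{eq:filter}
\begin{aligned}
S_k&=x_k^\top P_kx_k+\tau^2, &\qquad P_k^+&=P_k-P_kx_kx_k^\top P_k/S_k,\\
\hat A_{k+1}&=\hat A_k+d_kx_k^\top P_k/S_k, & P_{k+1}&=P_k^+/\lambda+I .
\end{aligned}
\end{equation}
The matrix $P_{k+1}$ is known at time $k$. Also $P_k\succeq I$, so $|x_k|^2\le S_k$. Completing the square gives
\begin{equation}\label{eq:var}
y^\top P_k^+y=\min_{t\in\mathbb R}\big\{(y-tx_k)^\top P_k(y-tx_k)+\tau^2t^2\big\}\qquad(y\in\mathbb R^n).
\end{equation}
Define
\[
\eta_k=d_k/\sqrt{S_k},\qquad Z_k=E_kP_k^{-1}E_k^\top,\qquad F_k=\Delta_k\Delta_k^\top+\tau^{-2}w_kw_k^\top .
\]
The following form of the energy identity needs no statistical assumption.

\begin{lemma}[Energy Balance]\label{lem:energy}
For any probes and all $0\le s<t$,
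\[
Z_s\preceq\sum_{j<s}\lambda^{s-1-j}F_j,
\qquad
\sum_{k=s}^{t-1}\eta_k\eta_k^\top\preceq Z_s+\sum_{k=s}^{t-1}F_k .
\]
\end{lemma}

\section{Sketch-and-Refresh Control}

When no probe is applied, the prediction error becomes the next state. In that case
\begin{equation}\label{eq:idle}
S_{k+1}=a_kS_k+\tau^2,\qquad\text{where } a_k:=\eta_k^\top P_{k+1}\eta_k .
\end{equation}
We call $a_k$ the \emph{loop gain}, and define it by this formula at all times. It is large when the error points in a direction where the model is uncertain. Each step reveals $A_k$ along only one direction, so the uncertainty cannot be small everywhere. By Lemma~\ref{lem:energy}, however, the errors lie mainly along the ranges of the recent increments $\Delta_j$. We estimate these ranges with random probes and keep $P_k$ small on them. The parameters are
\begin{equation}\label{eq:par}
L=400+\lceil30\ln n\rceil,\quad W=nL^2,\quad \lambda=1-\frac1W,\quad
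\eps_0=\frac1{200L^2\sqrt n},\quad \tau=\frac W{\eps_0}.
\end{equation}

\subsection{Sketching the Drift}

Round $r\ge0$ consists of the times $I_r=\{rL+1,\dots,(r+1)L\}$. Its coins are a time $j_r\in I_r$ and a vector $\omega_r\in\{\pm1\}^n$. All coins are uniform and independent. Round $r$ is \emph{active} unless $r\ge1$ and $j_{r-1}=rL$. If it is active, $j_r$ and $j_r+1$ are its \emph{sketch times}. The rule ensures that the sketch times of different rounds are distinct.

At both sketch times $k$ of an active round $r$, set
\begin{equation}\label{eq:sketch}
p_k=\tau\sqrt{S_{k-1}}\,\omega_r,\qquad
m_k=\hat A_k\omega_r+\frac{d_k}{\tau\sqrt{S_{k-1}}}.
\end{equation}
The vector $m_k$ estimates $A_k\omega_r$. Subtracting the two estimates cancels all earlier drift and leaves approximately $\Delta_{j_r}\omega_r$. For $j=j_r$, put $\hat z_j=(m_{j+1}-m_j)/(3\eps_0)$ if this vector has norm at most $1$. In all other cases, put $\hat z_j=0$. The \emph{drift sketch} is
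\begin{equation}\label{eq:C}
C_k=L\,I+\sum_{j\le k-3}\lambda^{k-3-j}\hat z_j\hat z_j^\top .
\end{equation}
It is known at time $k-1$.

\subsection{Refreshing the Model}

The \emph{refresh time} of round $r$ is the first time in $I_r$ that is not a sketch time of any round. Let $M_k=C_k^{1/2}P_kC_k^{1/2}$, which is the uncertainty weighted by the sketch. At a refresh time $k$, let $\xi_k$ be a unit top eigenvector of $M_k$ and set
\begin{equation}\label{eq:refresh}
p_k=\sqrt{S_{k-1}}\,C_k^{1/2}\xi_k .
\end{equation}
At all other times $p_k=0$. Each round contains at most three probe times, and consecutive refresh times are at most $L+2$ apart. Algorithm~\ref{alg} collects these steps. It does not need to know $\eps$ or $R$, and its cost per step is dominated by operations on $n\times n$ matrices.

\begin{algorithm}[h]
\caption{Sketch-and-Refresh Control}\label{alg}
\begin{algorithmic}[1]
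\REQUIRE Dimension $n$ and nominal model $f_0$
\STATE Set the parameters \eqref{eq:par}, $\hat A_0=0$ and $P_0=I$; observe $x_0$;
\FOR{$k=0,1,\dots$}
\STATE If $k+1$ begins a round, draw the coins of that round;
\STATE \textbf{Uncertainty:} compute $S_k$, $P_{k+1}$ and $C_{k+1}$;
\STATE \textbf{Probe:} set $p_{k+1}$ by \eqref{eq:sketch} if $k+1$ is a sketch time, by \eqref{eq:refresh} if it is a refresh time, and to $0$ otherwise;
\STATE \textbf{Control:} apply \eqref{eq:control}, observe $x_{k+1}$, and set $d_k=x_{k+1}-p_{k+1}$;
\STATE \textbf{Update:} compute $\hat A_{k+1}$; if $k$ is a sketch time, record $m_k$; if it is the second of a pair, record $\hat z_{k-1}$;
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Theoretical Analysis}

We first show that refreshing bounds the weighted uncertainty (Lemma~\ref{lem:cup}) and that the sketch captures the model error (Lemma~\ref{lem:sketch}). These facts bound the loop gain on every time interval (Lemma~\ref{lem:gain}), which gives the main guarantee (Theorem~\ref{thm:main}). We then turn to the limits of arbitrary controllers (Proposition~\ref{prop:limit}) and of deterministic ones (Theorems~\ref{thm:sev} and~\ref{thm:freq}). The proofs are in Appendix~\ref{app}.

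Lemmas~\ref{lem:cup}--\ref{lem:gain} concern Algorithm~\ref{alg} in a $2L$-delayed environment with $\eps\le\eps_0$.

\begin{lemma}[Weighted Uncertainty Bound]\label{lem:cup}
For every value of the coins and every $k$, we have $P_k\preceq LW\,C_k^{-1}\preceq W I$ and $a_k\le n$.
\end{lemma}

Let $\mathcal H_s$ be the $\sigma$-field generated by the coins of the rounds that meet $\{1,\dots,s\}$. It is trivial for $s\le0$. Put $q=W^2+2L$.

\begin{lemma}[Domination of the Model Error]\label{lem:sketch}
For each $s\ge0$ there is an $\mathcal H_s$-measurable PSD matrix $N_s$, with trace $D_s\le W^2$, such that
\[
Z_s\preceq80L\eps_0^2\,(C_s+N_s),\qquad \E\big[\ee^{D_s}\mid\mathcal H_{s-q}\big]\le\ee .
\]
\end{lemma}

A small failure probability for the sketch would not be enough to bound $J$, because a failure can have exponential cost. Lemma~\ref{lem:sketch} instead gives an exponential moment for the total mass $D_s$ that the sketch misses. The next lemma shows that this is the quantity that matters.

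\begin{lemma}[Loop Gain on Every Interval]\label{lem:gain}
For every value of the coins and all $0\le s<t$,
\[
100\sum_{k=s}^{t-1}a_k\le t-s+\min\{D_s,\ 100W^2\eps^2\}.
\]
\end{lemma}

Each probe enlarges $S_k$ by at most a polynomial factor. By Lemma~\ref{lem:gain}, the other steps of a round more than undo this on average. Let $K_n=6\tau^2\ee^{2L}$, and note that $K_n=n^{O(1)}$.

\begin{theorem}[Frequency and Severity without a Backup]\label{thm:main}
Let $\eps\le\eps_0$. In every $2L$-delayed environment, and in particular in every fixed environment, Algorithm~\ref{alg} satisfies
\[
\sup_k\E|x_k|^2\le K_n,\qquad
\limsup_{T\to\infty}\frac1T\sum_{k=1}^T|x_k|^2\le K_n\quad\text{almost surely}.
\]
Consequently, almost surely, $V+J\le K_n/R^2$ for every $R>1$.
\end{theorem}

Both budgets therefore hold once $R^2\ge K_n/\min\{\alpha,D_{\rm tol}\}$. At rate $\eps_0$, the plant can move between any two matrices of operator norm $O(1)$ in $O(n\log^2n)$ steps, while $n$ steps are needed just to observe a matrix. The next result confirms that little more drift can be tolerated.

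\begin{proposition}[Limit for All Controllers]\label{prop:limit}
Let $n\ge8$ and $\eps\ge128/\sqrt n$. For every randomized controller there is a fixed environment in which $|x_k|\to\infty$ almost surely. In that environment, $V=1$ and $J=\infty$ for every $R$.
\end{proposition}

Against a deterministic controller, the environment can prescribe the growth of the state step by step, subject to a single constraint.

\begin{lemma}[Hidden Drift]\label{lem:hide}
Let $g_k\ge0$ satisfy $g_k=0$ for $k<n$ and $\sum_{k=t}^{t+n-1}g_k^2\le n^2\eps^2$ for every $t\ge0$. Define $\rho_0=0$ and $\rho_{k+1}=g_k\rho_k+1$. For every deterministic controller there is a fixed environment in which $|x_k|\ge\rho_k$ for all $k$.
\end{lemma}

\begin{theorem}[Severity under Deterministic Control]\label{thm:sev}
Let $n\eps^2\le1$. For every deterministic controller there is a fixed environment in which
\[
\liminf_{T\to\infty}\frac1T\sum_{k=1}^T|x_k|^2\ge\frac{\exp(n^2\eps^2/\ee-1)}{n},
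\qquad
J\ge\frac{\exp(n^2\eps^2/\ee-1)}{nR^2}-1 .
\]
Conversely, if $\eps\le\eps_0$, some deterministic controller guarantees $\sup_k|x_k|^2\le K_n\exp(100L^4n^2\eps^2)$ in every fixed environment.
\end{theorem}

At $\eps=\eps_0$, the optimal mean-square state is thus $n^{O(1)}$ with randomization and $\exp(\Omega(n/\log^4n))$ without it. The violation frequency gives no sign of this gap.

\begin{theorem}[Frequency under Deterministic Control]\label{thm:freq}
Let $V^\star$ be the infimum over deterministic controllers of the supremum of $V$ over fixed environments. If $n\eps^2\ge1$, then $V^\star=1$. Otherwise,
\[
n\eps^2-\frac{4\lceil\log_2R\rceil}{n}\ \le\ V^\star\ \le\ n\eps^2+5\Big(\frac{\sqrt n}{R}\Big)^{2/5}.
\]
In particular, $V^\star=\min\{1,n\eps^2\}+o(1)$ as $n\to\infty$ with $n\le R\le2^{o(n)}$.
\end{theorem}

With a deterministic learner and optimizer, Cost-Aware ACI is a deterministic controller. Under its hypotheses, with the cost capped at $1$, it gives $V\le\alpha$ \cite[Theorem 1]{wu}. If $\alpha$ is below the lower bound of Theorem~\ref{thm:freq}, no deterministic surrogate model or backup can make those hypotheses hold in all of our environments.

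\begin{corollary}[Critical Drift Rates]\label{cor}
Fix $\alpha$, $D_{\rm tol}$ and $\beta$, and let $\eps=n^{-\beta}$. Call a set of budgets attainable if, for some $R=n^{O(1)}$ and all large $n$, a controller meets it in every fixed environment. In each cell of Table~\ref{tab}, with entry $n^{-\beta_\star}$, the budgets are attainable if $\beta>\beta_\star$ and are not attainable if $\beta<\beta_\star$.
\end{corollary}

\section{Conclusion and Limitations}

Without a safe backup, severity is harder than frequency for deterministic controllers: the tolerable drift is smaller by a factor of about $\sqrt n$. Randomized probing closes this gap up to logarithmic factors.

The results have several limitations. The plant is fully actuated with unbounded inputs, its unknown part is linear, and its initial model is exact. These features strengthen the lower bounds but restrict Theorem~\ref{thm:main}. We study whether the budgets are feasible and do not optimize a task objective. The bound $K_n=O(n^{63}\log^8n)$ is unoptimized and has a very large constant, so it establishes an asymptotic separation and is not a practical design; we report no experiments. Finally, we do not know whether the factor $\log^2n$ or the reaction delay in Theorem~\ref{thm:main} can be removed.

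\clearpage
\appendix
\section*{Appendix}
\section{Proof}\label{app}

\subsection{Proof of Lemma~\ref{lem:energy}}

\begin{proof}
Drop the index $k$ and put $E^+=E-dx^\top P/S$. We have
\[
(P^+)^{-1}=P^{-1}+\tau^{-2}xx^\top,\qquad Ex=d-w,\qquad E^+x=\tau^2d/S-w .
\]
Expanding gives
\begin{align*}
E^+P^{-1}(E^+)^\top&=Z-\frac{dd^\top}{S}-\frac{\tau^2dd^\top}{S^2}+\frac{wd^\top+dw^\top}{S},\\
\tau^{-2}(E^+x)(E^+x)^\top&=\frac{\tau^2dd^\top}{S^2}-\frac{wd^\top+dw^\top}{S}+\frac{ww^\top}{\tau^2}.
\end{align*}
Hence the PSD matrix $Z^+:=E^+(P^+)^{-1}(E^+)^\top$ equals $Z-\eta\eta^\top+\tau^{-2}ww^\top$. The block matrices
\[
\begin{pmatrix}\lambda Z^+&E^+\\(E^+)^\top&P^+/\lambda\end{pmatrix},
\qquad
\begin{pmatrix}\Delta\Delta^\top&\Delta\\\Delta^\top&I\end{pmatrix}
\]
are PSD. Since $E_{k+1}=E^++\Delta$, the Schur complement of their sum gives $Z_{k+1}\preceq\lambda Z^++\Delta\Delta^\top$. Therefore
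\[
Z_{k+1}\preceq\lambda Z_k+F_k,\qquad Z_{k+1}\preceq Z_k-\eta_k\eta_k^\top+F_k .
\]
Iterate the first inequality from $Z_0=0$. Sum the second and use $Z_t\succeq0$.
\end{proof}

For the parameters \eqref{eq:par} we have $W\eps_0^2=(200L)^{-2}$ and $W\tau^{-1}=\eps_0$. When $\eps\le\eps_0$, Lemma~\ref{lem:energy} therefore gives
\begin{equation}\label{eq:crude}
\tr F_k\le2\eps_0^2,\qquad \tr Z_k\le W(\eps^2+\tau^{-2})\le L^{-2},\qquad |\eta_k|^2\le4W\eps_0^2\le L^{-2}.
\end{equation}

\subsection{Proof of Lemma~\ref{lem:cup}}

\begin{proof}
\textbf{A cup game for eigenvalues.} For a PSD matrix, let $\kappa_j$ be the sum of its $j$ largest eigenvalues. A change of the matrix \emph{adds mass at most $b$} if it increases each $\kappa_j$ by at most $b$. By Ky Fan's inequality, adding a PSD matrix of trace $b$ adds mass at most $b$. \emph{Emptying} replaces the largest eigenvalue by zero.

Suppose that we start from the zero matrix and add total mass at most $b$ before the first emptying and between consecutive emptyings. We claim that the largest eigenvalue never exceeds $b(2+\ln n)$. It suffices to show that initially, and after each emptying,
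\[
\frac{\kappa_j}{j}\le b\Big(1+\sum_{i=j+1}^n\frac1i\Big)\qquad(1\le j\le n).
\]
Assume these bounds, and let $\kappa_j'$ be the values after the next emptying. Removing the largest entry of a list does not increase its mean. Hence $\kappa_j'/j\le(\kappa_{j+1}+b)/(j+1)$ for $j<n$, and $\kappa_n'\le(1-1/n)(nb+b)\le nb$. This proves the claim.

\textbf{Mass added in one step.} There is at most one nonzero $\hat z_j$ with $j$ in any given round, and it has norm at most $1$. Thus
\[
\tr C_k\le nL+1+(1-\lambda^L)^{-1}\le nL+2+W/L=2nL+2 .
\]
We prove $\|M_k\|\le LW$ by induction. It holds for $M_0=L\,I$. Suppose it holds up to time $k$. Since $C_i\succeq L\,I$, we have $\|P_i\|\le W$ for $i\le k$. By \eqref{eq:crude}, $a_{i-1}\le W/L^2=n$ for $1\le i\le k$. We pass from $M_k$ to $M_{k+1}$ in three stages, using that $C^{1/2}PC^{1/2}$ and $P^{1/2}CP^{1/2}$ have the same eigenvalues.

(i) Replace $P_k$ by $P_k^+$. This gives a matrix $M^+\preceq M_k$, so it adds no mass. At a refresh time we can say more. Apply \eqref{eq:var} with $y=C_k^{1/2}\xi_k$ and $t=S_{k-1}^{-1/2}$. Then $y-tx_k=-\eta_{k-1}$, so
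\[
\xi_k^\top M^+\xi_k\le a_{k-1}+\tau^2/S_{k-1}\le n+1 .
\]
With $\Pi=I-\xi_k\xi_k^\top$, write
\[
M^+=(M^+)^{1/2}\Pi(M^+)^{1/2}+(M^+)^{1/2}\xi_k\xi_k^\top(M^+)^{1/2}.
\]
The first term has the eigenvalues of $\Pi M^+\Pi\preceq\Pi M_k\Pi$, and $\Pi M_k\Pi$ is $M_k$ emptied. The second term has trace at most $n+1$. So a refresh is an emptying followed by added mass at most $n+1$.

(ii) Replace $C_k$ by $C_{k+1}\preceq C_k+\hat z_{k-2}\hat z_{k-2}^\top$. This adds mass at most $\hat z_{k-2}^\top P_k^+\hat z_{k-2}\le W|\hat z_{k-2}|^2$.

(iii) Replace $P_k^+$ by $P_{k+1}=P_k^++P_k^+/(W-1)+I$. This adds mass at most $\big(\frac W{W-1}+1\big)\tr C_{k+1}\le5nL$.

\textbf{Mass added between refreshes.} There are at most $L+2$ steps between refreshes, and they involve at most three nonzero $\hat z_j$. The same holds before the first refresh, where we also count $\tr M_0=nL$. In either case the total mass is at most
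\[
nL+(n+1)+3W+5nL(L+2)\le9W .
\]
The cup game gives $\|M_{k+1}\|\le9W(2+\ln n)\le LW$. This completes the induction and proves all the assertions.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:sketch}}

We use the following consequence of Lieb's concavity theorem \cite[Corollary 3.3]{tropp}. If $H$ is a fixed symmetric matrix and $X$ is a bounded random symmetric matrix, then
\begin{equation}\label{eq:lieb}
\E\tr\exp(H+X)\le\tr\exp\big(H+\log\E\,\ee^X\big).
\end{equation}

\begin{proof}
\textbf{Step 1: an exponential moment.} Let $Y_1,\dots,Y_N$ be PSD $n\times n$ matrices of trace at most $1$, adapted to a filtration $(\mathcal G_i)$. Put
\[
\bar Y_i=\E[Y_i\mid\mathcal G_{i-1}],\qquad X_i=\sum_{l\le i}\big(\tfrac12\bar Y_l-Y_l\big)-(\ln n)I .
\]
We claim that
\begin{equation}\label{eq:moment}
\E\big[\exp\big(\tr(X_N)_+\big)\mid\mathcal G_0\big]\le\ee .
\end{equation}
For symmetric $X$, define $\Lambda(X)$ on the exterior algebra $\bigoplus_{j=0}^n\bigwedge^j\mathbb R^n$ by
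\[
\Lambda(X)(y_1\wedge\dots\wedge y_j)=\sum_{i=1}^j y_1\wedge\dots\wedge Xy_i\wedge\dots\wedge y_j .
\]
This operator is symmetric and depends linearly on $X$. Its eigenvalues are the $2^n$ subset sums of the eigenvalues of $X$. Hence $0\preceq\Lambda(Y_i)\preceq I$ and $\tr\exp\Lambda(X)\ge\exp(\tr X_+)$.

Since $\ee^{-y}\le1-y/2\le\ee^{-y/2}$ on $[0,1]$,
\[
\E\big[\ee^{-\Lambda(Y_i)}\mid\mathcal G_{i-1}\big]\preceq I-\tfrac12\Lambda(\bar Y_i)\preceq\ee^{-\Lambda(\bar Y_i)/2}.
\]
The matrix logarithm and the trace exponential are monotone. So \eqref{eq:lieb} shows that $\tr\exp\Lambda(X_i)$ is a supermartingale. Its initial value is $(1+1/n)^n\le\ee$, which proves \eqref{eq:moment}.

\textbf{Step 2: ideal samples.} Put $z_j=\Delta_j\omega_r/(3\eps_0)$ if $j=j_r$ for an active round $r$ and $|\Delta_j\omega_r|^2\le6\eps_0^2$. Otherwise put $z_j=0$. Then $|z_j|\le\sqrt6/3$.

Let $\mathcal F_r$ be generated by the coins of rounds $0,\dots,r$, and let it be trivial for $r<0$. By induction on time, the states up to time $(r+1)L$ are $\mathcal F_r$-measurable. For $j\in I_r$ we have $j-2L\le(r-1)L$, so $\Delta_j$ is $\mathcal F_{r-2}$-measurable. The coins $j_{r-1},j_r,\omega_r$ are independent of $\mathcal F_{r-2}$.

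A uniform sign vector $\omega$ satisfies $\E\langle y,\omega\rangle^2\langle y',\omega\rangle^2\le3|y|^2|y'|^2$. Thus, for a fixed $\Delta$ with $\|\Delta\|_F\le\eps_0$,
\[
\E\big[\mathbb I(|\Delta\omega|^2>6\eps_0^2)\,\Delta\omega\omega^\top\Delta^\top\big]
\preceq\frac{\E\big[|\Delta\omega|^2\Delta\omega\omega^\top\Delta^\top\big]}{6\eps_0^2}
\preceq\tfrac12\Delta\Delta^\top .
\]
The probability that round $r$ is active and $j_r=j$ is at least $(1-1/L)/L$. Consequently,
\begin{equation}\label{eq:mean}
\E[z_jz_j^\top\mid\mathcal F_{r-2}]\succeq\frac{1-1/L}{18L\eps_0^2}\Delta_j\Delta_j^\top\succeq\frac{\Delta_j\Delta_j^\top}{20L\eps_0^2}\qquad(j\in I_r).
\end{equation}

\textbf{Step 3: measured samples.} At a sketch time $k$ of round $r$, we have $d_k=E_kp_k+E_kd_{k-1}+w_k$. Hence
\[
m_k-A_k\omega_r=\frac{E_kd_{k-1}+w_k}{\tau\sqrt{S_{k-1}}}.
\]
By \eqref{eq:crude} and Lemma~\ref{lem:cup},
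\[
|E_kd_{k-1}|^2\le\|Z_k\|\,d_{k-1}^\top P_kd_{k-1}=\|Z_k\|\,a_{k-1}S_{k-1}\le nS_{k-1}/L^2 .
\]
It follows that $|m_k-A_k\omega_r|\le(\sqrt n/L+1/\tau)/\tau\le\sqrt n/\tau$. If $z_j\ne0$, the vector $(m_{j+1}-m_j)/(3\eps_0)$ is therefore within $\sqrt n/W\le W^{-1/2}$ of $z_j$. Its norm is then below $1$, so it equals $\hat z_j$. Thus, for every $j$,
\begin{equation}\label{eq:meas}
z_jz_j^\top\preceq2\hat z_j\hat z_j^\top+(2/W)I .
\end{equation}

\textbf{Step 4: domination.} Fix $s$ and let $\mathcal T=\{j:\max(1,s-W^2)\le j\le s-3\}$. For each round $r$ that meets $\mathcal T$, put
\[
Y_r=\sum_{j\in I_r\cap\mathcal T}\lambda^{s-3-j}z_jz_j^\top,\qquad \bar Y_r=\E[Y_r\mid\mathcal F_{r-2}].
\]
At most one summand is nonzero, so $\tr Y_r\le1$. For $i\in\{0,1\}$, define
\[
N^{(i)}=\Big(\sum_{r\equiv i\ (\mathrm{mod}\ 2)}\big(\tfrac12\bar Y_r-Y_r\big)-(\ln n)I\Big)_+,
\qquad N_s=\tfrac12\big(N^{(0)}+N^{(1)}\big).
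\]
Then $N_s$ is $\mathcal H_s$-measurable and $D_s\le\sum_r\tr\bar Y_r\le W^2$. Every round $r$ meeting $\mathcal T$ satisfies $\mathcal H_{s-q}\subseteq\mathcal F_{r-2}$. Apply \eqref{eq:moment} to each parity class. The tower property and convexity of the exponential give $\E[\ee^{D_s}\mid\mathcal H_{s-q}]\le\ee$.

By \eqref{eq:meas}, $\sum_rY_r\preceq2(C_s-L\,I)+2I$. Together with \eqref{eq:mean}, this yields
\[
\frac1{20L\eps_0^2}\sum_{j\in\mathcal T}\lambda^{s-3-j}\Delta_j\Delta_j^\top
\preceq\sum_r\bar Y_r
\preceq2\sum_rY_r+4(\ln n)I+4N_s
\preceq4(C_s+N_s)-I .
\]
Now use the first inequality of Lemma~\ref{lem:energy}. The terms not covered by the last display are:
\begin{itemize}
\item the increments with $j\in\{0,s-2,s-1\}$, of total trace at most $3\eps_0^2$;
\item the increments with $j<s-W^2$, of weighted trace at most $W\lambda^{W^2}\eps_0^2\le\eps_0^2$;
\item the disturbances, of weighted trace at most $W\tau^{-2}\le\eps_0^2$.
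\end{itemize}
Their sum is at most $5\eps_0^2I$. Therefore
\[
Z_s\preceq20L\eps_0^2\big(4(C_s+N_s)-I\big)+5\eps_0^2I\preceq80L\eps_0^2(C_s+N_s).\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:gain}}

\begin{proof}
Let $\ell=t-s$ and $B=\sum_{k=s}^{t-1}\eta_k\eta_k^\top$. By Lemma~\ref{lem:energy}, $B\preceq Z_s+F$ for a PSD matrix $F$ with $\tr F\le2\eps_0^2\ell$. Lemma~\ref{lem:cup} and \eqref{eq:crude} give
\[
\sum_{k=s}^{t-1}a_k\le W\tr B\le W^2\eps^2+\eps_0^2+2W\eps_0^2\ell\le W^2\eps^2+\ell/200 .
\]
This proves the bound involving $100W^2\eps^2$. If $\ell\ge W$, then $W^2\eps^2\le W\eps_0^2\ell\le\ell/200$, and the bound involving $D_s$ follows too.

Suppose $\ell<W$. We have $C_{k+1}\succeq\lambda C_k$ and $\lambda^{W-1}\ge1/3$. Lemma~\ref{lem:cup} therefore gives $P_{k+1}\preceq3LW\,C_s^{-1}$ for $s\le k<t$. Thus
\[
\sum_{k=s}^{t-1}a_k\le3LW\tr\tilde B,\qquad \tilde B:=C_s^{-1/2}BC_s^{-1/2}.
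\]
Put $\gamma=80L\eps_0^2$. By Lemma~\ref{lem:sketch},
\[
\tilde B\preceq\gamma I+C_s^{-1/2}(\gamma N_s+F)C_s^{-1/2}.
\]
The matrix $\tilde B$ has rank at most $\ell$. Compress this inequality to the range of $\tilde B$, take traces, and use $C_s\succeq L\,I$. This gives
\[
\tr\tilde B\le\gamma\ell+(\gamma D_s+2\eps_0^2\ell)/L .
\]
Since $3LW\gamma=0.006$ and $6W\eps_0^2\le0.001$, we conclude that $\sum_{k=s}^{t-1}a_k\le(\ell+D_s)/100$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Suppose $k+1$ is a probe time. By Lemma~\ref{lem:cup}, the quantity $p_{k+1}^\top P_{k+1}p_{k+1}$ is at most $nW\tau^2S_k$ for a sketch, and at most $LWS_k\le nW\tau^2S_k$ for a refresh. Hence
\[
S_{k+1}\le2p_{k+1}^\top P_{k+1}p_{k+1}+2a_kS_k+\tau^2\le\Gamma S_k,
\qquad\Gamma:=3nW\tau^2=120000\,n^5L^{10}.
\]
Since $L\ge400$, we have $30\ln L\le L/2$. Also $51+15\ln n\le L/2$. Therefore
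\[
3\ln(\ee^5\Gamma)\le51+15\ln n+30\ln L\le L .
\]
Let $\theta_k=\Gamma$ if $k+1$ is a probe time, and $\theta_k=a_k$ otherwise. With \eqref{eq:idle}, we obtain $S_{k+1}\le\theta_kS_k+\tau^2$ for all $k$. Every $a\ge0$ satisfies $a\le\ee^{100a-1}/100\le\ee^{100a-5}$, so
\[
\theta_k\le\exp\big(100a_k-5+\tfrac L3\,\mathbb I(k+1\text{ is a probe time})\big).
\]
Any $\ell$ consecutive times contain at most $3(\ell/L+2)$ probe times. Lemma~\ref{lem:gain} now gives
\[
\prod_{k=s}^{t-1}\theta_k\le\exp\big(2L-3(t-s)+\min\{D_s,100W^2\eps^2\}\big).
\]
Unrolling the recursion from $S_0\le2\tau^2$ shows that, for every value of the coins,
\begin{equation}\label{eq:final}
|x_t|^2\le S_t\le2\tau^2\ee^{2L}\sum_{s=0}^t\ee^{-3(t-s)}\exp\big(\min\{D_s,100W^2\eps^2\}\big).
\end{equation}
We have $\E\,\ee^{D_s}\le\ee$ and $2\ee/(1-\ee^{-3})<6$. Hence $\E|x_t|^2\le K_n$.

Along each residue class of $s$ modulo $q$, the variables $\ee^{D_s}-\E[\ee^{D_s}\mid\mathcal H_{s-q}]$ are uniformly bounded martingale differences. By the martingale strong law and Lemma~\ref{lem:sketch},
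\[
\limsup_{T\to\infty}\frac1T\sum_{s=0}^T\ee^{D_s}\le\ee\quad\text{almost surely}.
\]
Averaging \eqref{eq:final} over $t$ gives the almost-sure bound.

Finally, $\mathbb I(|x|>R)+c(x)\le|x|^2/R^2$. Since $V$ and $J$ are separate limits superior, we bound their sum using the slack in the probe count. An interval of $\ell$ times meets at most $\ell/L+2-2/L$ rounds. So $2L$ can be replaced by $2L-2$ in \eqref{eq:final}, and the time average of $|x_k|^2$ has limit superior at most $K_n/\ee^2$. Each of $V$ and $J$ is then at most $K_n/(\ee^2R^2)$, and $V+J\le K_n/R^2$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:limit}}

\begin{proof}
We make the random-matrix construction of \cite{chen} recur in time. Let $T=\lfloor n/8\rfloor\ge n/16$, and let $U_1,U_2,\dots$ be independent Haar orthogonal matrices. Set
\[
A_k=4\sum_{i\ge1}\phi_i(k)U_i,\qquad\phi_i(k)=\max\{0,1-|k/T-i|\}.
\]
Then $A_0=0$ and $\|\Delta_k\|_F\le8\sqrt n/T\le128/\sqrt n$. Take $x_0=0$. Let $w_{T-1}$ be an independent uniform unit vector, and let all other disturbances vanish. Fix the controller's coins, and put
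\[
\mathcal V_k=\operatorname{span}\{x_j:\max(0,k-2T)\le j<k\},\qquad r_k=\dist(x_k,\mathcal V_k).
\]

We need one estimate. Let $\zeta$ be uniform on the unit sphere of a subspace of dimension $N\le n$. Let $\Pi$ project onto a subspace of it of dimension $N'\ge n/2\ge4$. Then, for all $y\in\mathbb R^n$ and $b>0$,
\begin{equation}\label{eq:neg}
\E|\Pi(y+b\zeta)|^{-2}\le b^{-2}\,\E|\Pi\zeta|^{-2}=b^{-2}\frac{N-2}{N'-2}\le3b^{-2}.
\end{equation}
Indeed, $|\cdot|^{-2}$ is superharmonic in dimension $N'\ge4$. The left side is therefore a radial superharmonic function of $\Pi y$, and it is largest at $0$. The equality is the inverse moment of a beta distribution. Applying \eqref{eq:neg} to $w_{T-1}$ gives $\E r_T^{-2}\le3$.

For $k\ge T$, choose $i$ with $\phi_i(k)\ge1/2$. Before time $k$, the matrix $U_i$ has acted only on vectors in
\[
\mathcal X=\operatorname{span}\{x_j:(i-1)T<j<k\}\subseteq\mathcal V_k .
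\]
Condition on $w_{T-1}$, on the other matrices, and on the successive products $U_ix_j$ for these $j$. These data determine $x_0,\dots,x_k$ and $u_k$. By invariance of Haar measure, applied to one product at a time, $U_i$ is conditionally a uniform isometry from $\mathcal X^\perp$ onto $(U_i\mathcal X)^\perp$.

Thus $x_{k+1}=y+b\zeta$, where $y$ is determined, $b=4\phi_i(k)\dist(x_k,\mathcal X)\ge2r_k$, and $\zeta$ is uniform on the unit sphere of $(U_i\mathcal X)^\perp$. Let $\Pi$ project onto $(U_i\mathcal X+\mathcal V_{k+1})^\perp$, which has dimension at least $n-4T\ge n/2$. Since $r_{k+1}\ge|\Pi x_{k+1}|$, inequality \eqref{eq:neg} gives $\E r_{k+1}^{-2}\le\frac34\E r_k^{-2}$.

It follows that $\sum_{k\ge T}r_k^{-2}<\infty$ almost surely, and so $|x_k|\ge r_k\to\infty$. This holds for every value of the coins. By Fubini's theorem, some fixed environment gives divergence for almost every value of the coins.
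\end{proof}

\subsection{Proof of Lemma~\ref{lem:hide}}

\begin{proof}
We build the environment by simulating the controller. Start with $x_0=0$, all increments equal to zero, and any unit vector $\nu_0$. At the start of stage $k$, the states $x_0,\dots,x_k$ and the input $u_k$ are determined. We also have a unit vector $\nu_k$ that is orthogonal to $x_{k-n+1},\dots,x_{k-1}$ and satisfies $\langle\nu_k,x_k\rangle\ge\rho_k$. States with negative indices are omitted.

Choose a unit vector $\nu_{k+1}$ orthogonal to $x_{k-n+2},\dots,x_k$. This is possible because there are at most $n-1$ of them. Put $Q=\nu_{k+1}\nu_k^\top$, so that $\|Q\|_F=1$. For a sign $\sigma\in\{\pm1\}$ chosen below, set $w_k=\sigma\nu_{k+1}$. If $k\ge n$, also make the replacement
\[
\Delta_t\ \leftarrow\ \Delta_t-\langle\Delta_t,Q\rangle_F\,Q+\frac{\sigma g_k}{n}Q
\qquad(t=k-n,\dots,k-1).
\]
This changes $A_j$ only for $j\ge k-n+1$, and only by multiples of $Q$. Since $Qx_j=0$ for $k-n+1\le j\le k-1$, the states $x_0,\dots,x_k$ and the input $u_k$ do not change.

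After the replacement, $A_k$ equals $\sigma g_kQ$ plus a matrix that does not depend on $\sigma$. Hence
\[
\langle\nu_{k+1},x_{k+1}\rangle=b+\sigma\big(g_k\langle\nu_k,x_k\rangle+1\big)
\]
for a number $b$ that does not depend on $\sigma$. Choose $\sigma$ with $\sigma b\ge0$. The inner product then has absolute value at least $\rho_{k+1}$. For the next stage, reverse $\nu_{k+1}$ if needed to make it positive.

Stage $k$ increases $\|\Delta_t\|_F^2$ by at most $g_k^2/n^2$, because it overwrites one orthogonal component. Only stages $t+1,\dots,t+n$ affect $\Delta_t$. Each increment is therefore eventually final, with
\[
\|\Delta_t\|_F^2\le n^{-2}\sum_{k=t+1}^{t+n}g_k^2\le\eps^2 .
\]
The final sequences form a fixed environment that produces the simulated trajectory.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sev}}

\begin{proof}
Let $\ell=\lfloor n^2\eps^2/\ee\rfloor$, which is less than $n$. From time $n$ on, let $(g_k)$ have period $n$. Each period consists of $\ell$ entries equal to $\sqrt\ee$, followed by zeros. Lemma~\ref{lem:hide} applies.

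Each period starts with $\rho_k\ge1$, and so contains a time at which $|x_k|^2\ge\ee^\ell\ge\exp(n^2\eps^2/\ee-1)$. This gives the first lower bound. The second follows from $c(x)\ge|x|^2/R^2-1$.

For the converse, run Algorithm~\ref{alg} with any fixed values of the coins. Apply \eqref{eq:final} with $W^2=L^4n^2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:freq}}

\begin{proof}
\textbf{Lower bound.} If $n\eps^2\ge1$, take $g_k=1$ for $k\ge n$ in Lemma~\ref{lem:hide}. Then $|x_k|\to\infty$, so $V^\star=1$.

Otherwise let $\ell_0=\lceil\log_2R\rceil$ and $\ell_1=\lfloor n^2\eps^2-4\ell_0\rfloor$. We may assume $\ell_1\ge0$. From time $n$ on, use periods of length $n$ consisting of $\ell_0$ gains equal to $2$, then $\ell_1$ gains equal to $1$, then zeros. After the first $\ell_0$ steps of a period, $\rho_k\ge2^{\ell_0+1}-1>R$. This persists for $\ell_1$ more steps. Hence $V\ge(\ell_1+1)/n\ge n\eps^2-4\ell_0/n$.

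\textbf{Upper bound.} Let $\theta=(R/\sqrt n)^{1/5}$. Use \eqref{eq:control} and \eqref{eq:filter} with $\lambda=1$ and $\tau=\theta\sqrt n$. Define
\[
s_k=\sqrt{S_k/n},\qquad b_k=s_k+\theta^3,\qquad\pi_k=\min\{1,b_k/\theta^5\},\qquad
p_{k+1}=(1-\pi_k)b_k\,\nu_{k+1},
\]
where $\nu_{k+1}$ is a unit vector orthogonal to $x_{k-n+2},\dots,x_k$. If $|x_k|>R$, then $s_k>\theta^5$ and $\pi_k=1$. It therefore suffices to bound the long-run average of $\pi_k^2$.

If a unit vector $\nu$ satisfies $\nu\perp x_j$ and $P_j\succeq i\,\nu\nu^\top$, then \eqref{eq:var} gives $P_{j+1}\succeq(i+1)\nu\nu^\top$. Starting from $P_{k-n+2}\succeq I$, we obtain $P_{k+1}\succeq n\,\nu_{k+1}\nu_{k+1}^\top$ for $k\ge n$. Hence
\[
\langle\nu_{k+1},x_{k+1}\rangle\le s_{k+1}\qquad(k\ge n).
\]
Next put $v_k=P_kx_k/(ns_k)$. Since $s_k\ge\theta$,
\[
\langle v_k,x_k\rangle=s_k-\theta^2/s_k\ge s_k-\theta,
\qquad
\tr P_{k+1}=\tr P_k+n-n|v_k|^2 .
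\]
The second identity shows that the long-run average of $|v_k|^2$ is at most $1$. By Lemma~\ref{lem:energy}, the long-run average of $n|\eta_k|^2$ is at most $n\eps^2+\theta^{-2}$.

Let $k\ge n$ and $y=x_{k+1}/b_k$. Then $n|\eta_k|^2=|d_k|^2/s_k^2\ge|y-(1-\pi_k)\nu_{k+1}|^2$. Using $|y|^2+|v_{k+1}|^2\ge2\langle y,v_{k+1}\rangle$, we get
\begin{align*}
n|\eta_k|^2+|v_{k+1}|^2
&\ge\frac{2(s_{k+1}-\theta)}{b_k}-\frac{2(1-\pi_k)s_{k+1}}{b_k}+(1-\pi_k)^2\\
&=1+\pi_k^2+\frac{2\pi_k}{b_k}(b_{k+1}-b_k)-\frac{2\pi_k\theta^3}{b_k}-\frac{2\theta}{b_k}.
\end{align*}
Each of the last two fractions is at most $2\theta^{-2}$. The function $\Psi(b)=\int_0^b2\min\{\theta^{-5},1/t\}\,dt$ is nonnegative and concave, and $\Psi'(b_k)=2\pi_k/b_k$. Therefore
\[
\pi_k^2+\Psi(b_{k+1})-\Psi(b_k)\le n|\eta_k|^2+|v_{k+1}|^2-1+4\theta^{-2}.
\]
Averaging over $k\ge n$ gives $V\le n\eps^2+5\theta^{-2}$, as claimed.
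\end{proof}

\subsection{Proof of Corollary~\ref{cor}}

\begin{proof}
Let $n$ be large. If $\beta<1/2$, Proposition~\ref{prop:limit} rules out the frequency budget for every controller.

If $\beta>1/2$, then $\eps\le\eps_0$ and $n\eps^2\to0$. Theorem~\ref{thm:main} gives both budgets with a randomized controller. Theorem~\ref{thm:freq}, with $R=n$, gives the frequency budget with a deterministic one.

If $1/2\le\beta<1$, the lower bound on $J$ in Theorem~\ref{thm:sev} tends to infinity for every polynomial $R$. If $\beta>1$, then $L^4n^2\eps^2\to0$, and the deterministic controller of Theorem~\ref{thm:sev} has no violations at $R^2=2K_n$.
\end{proof}

\end{document}
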